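# Heritability estimation by genetic similarity without a decoupling condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SMILE estimator of Wang and Lin (2026) fits a Gaussian working model to a weighted Gram matrix of genotypes. Its consistency theorem assumes that the unknown effects are decoupled from the spectrum of that matrix, which has not been verified for the in-sample block weights used in practice. We remove this assumption for those weights. With $n$ individuals, $n\lesssim p=o(n^2)$ variants and independent linkage disequilibrium (LD) blocks of size at most $r_{\max}=o(n)$, the error is $O_p(\sqrt p/n+r_{\max}/n)$. This holds for every fixed effect vector and any dependence within blocks, under a sixth-moment condition. For Gaussian data, with blocks as large as any fixed fraction of $n$, the worst-case error has exact order $\sqrt p/n+(r_{\max}-r_{\min})/n$. Large unequal blocks therefore make SMILE inconsistent. We give an explicit reweighting that removes the second term, attains the minimax rate, and tolerates weak correlation between blocks.

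## 1. Introduction

### 1.1 Background and motivation

Likelihood estimates of heritability can be badly biased when effect sizes depend on LD. Whitening the genotypes by their population covariance removes this bias, but the covariance is unknown. Wang and Lin (2026) whiten each LD block by its sample covariance instead, and use the resulting estimator in their genome-wide simulations and UK Biobank analysis. Their general theorem covers it only under a condition on the effects that has not been checked. This paper determines when the estimator works for all effects, and repairs it when it does not.

### 1.2 Problem formulation and definition

Let $y=g+\varepsilon$ with $g=X\beta$ and $\beta$ fixed. The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. with mean zero and covariance $\Sigma$. The noise is independent of $X$ and has i.i.d. centered coordinates of variance $\sigma^2$. The signal variance is $\theta^2=\beta^T\Sigma\beta$, and the heritability is $\theta^2/(\theta^2+\sigma^2)$.

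As in Wang and Lin's proofs, $\gamma_0=\theta^2/\sigma^2$ is sought in a compact interval $\Theta\subset(0,\infty)$. Fix $K>1$, and assume $\sigma^2\ge1/K$, $\mathbb E\varepsilon_1^4\le K$ and $[\gamma_0-1/K,\gamma_0+1/K]\subset\Theta$. The model may otherwise change with $n$, so our rates are uniform over the models satisfying their hypotheses.

For a positive semidefinite similarity matrix $S=S(X)$, put
$$G=(I+\gamma S)^{-1},\qquad q(\gamma)=\frac{y^TGy}{n},\qquad d(\gamma)=\frac1n\log\det(I+\gamma S).\tag{1.1}$$
The SMILE equations are equivalent to the score equations of the working model $N(0,\theta^2S+\sigma^2I)$, namely
$$q'(\hat\gamma)+q(\hat\gamma)d'(\hat\gamma)=0,\qquad \hat\sigma^2=q(\hat\gamma),\qquad\hat\theta^2=\hat\gamma\hat\sigma^2.\tag{1.2}$$
We take any root $\hat\gamma\in\Theta$, or an endpoint of $\Theta$ if there is none. Write
$$\mathrm{Err}=|\hat\theta^2-\theta^2|+|\hat\sigma^2-\sigma^2|.$$
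Upper bounds on $\mathrm{Err}$ carry over to the heritability.

### 1.3 Related literature and challenges

*The SMILE theorems.* Let $\lambda_1,\dots,\lambda_r$ be the nonzero eigenvalues of $S$, scaled to sum to $n$. Let $g$ have coordinates $\sqrt{\lambda_i}\,\xi_i$ along the corresponding eigenvectors, and put $\Delta_n=n^{-1}\sum_{i\le r}(r\lambda_i/n-1)^2+1-r/n$. Wang and Lin take $X=Z\Sigma^{1/2}$, where $Z$ has i.i.d. entries with eight moments, and use three conditions.

- (C1) $\lambda_i\asymp n/r$ for all $i\le r$.
- (C2) $\sum_{i\le r}(\xi_i^2/\|\xi\|^2-1/r)\varphi(\lambda_i)\to0$ for every bounded $\varphi$.
- (C3) Given the eigenvalues, the $\xi_i^2$ have a common mean and a covariance matrix $\Omega$ with bounded condition number.

Their Theorem 1 gives consistency under (C1), (C2) and $\Delta_n\to\Delta>0$. Their Theorem 2 gives the rate $(n\Delta_n)^{-1/2}$ under (C1) and (C3). They verify (C2) for nonrandom weights when $p\asymp n$ and the effects are spread evenly over the spectrum, and for a single projection of rank less than $n$.

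*Other likelihood results.* Jiang et al. (2016) treat sparse random effects, and Dicker and Erdogdu (2016) and Hu and Li (2022) treat fixed effects, for designs with independent entries. Ma and Dicker (2019) whiten by the population covariance. For a different estimator, Song, Lin and Sur (2024) justify sample whitening for well-conditioned blocks of bounded size.

*Moment estimators and lower bounds.* Verzelen and Gassiat (2018) show that $\sqrt p/n$ is the minimax rate for dense effects with known $\Sigma$. They also show that an unrestricted unknown $\Sigma$ rules out consistency when $p\ge n^{1+c}$, so some structure on $\Sigma$ is needed. Hou et al. (2019) add up adjusted regression estimates over blocks. Their estimator is unbiased for independent blocks, and we do not claim a faster rate than it has. Gal, Sankararaman and Rosset (2026) compute the bias of moment estimators that pool unequal variance components. The leading term of (4.1) below is a likelihood counterpart of their formula.

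*Random matrices.* Bao, Hu, Xu and Zhang (2022) describe the eigenvalues of a sum of block projections by free convolution. We also need quadratic forms in a signal built from the same blocks, with a precision that increases with $p/n$.

### 1.4 Overview of the results and contributions

First, Theorem 1 bounds the error for an arbitrary similarity matrix. It contains Theorems 1 and 2 of Wang and Lin and gives a converse.

Second, Theorem 2 proves consistency and a rate for the block-weighted estimator with independent blocks. It assumes none of (C1)–(C3), allows $\Delta_n\to0$, and does not need the representation $X=Z\Sigma^{1/2}$ with independent entries.

Finally, for Gaussian data, Theorem 3 identifies the bias caused by large blocks and Theorem 4 removes it. To our knowledge these are the first error rates for a likelihood estimator with in-sample block weights that hold for arbitrary effects and $p>n$.

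### 1.5 Organization and notation

Sections 2–4 state the results, Section 5 discusses their limits, and the Supplementary Material contains the proofs. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The transpose $T$ never includes complex conjugation. Implicit constants depend only on $\Theta$ and the constants in the hypotheses.

## 2. SMILE with a general similarity matrix

Let $\kappa=\operatorname{tr}(G)/n$, $H(\gamma)=G^2-\kappa G$ and $J(\gamma)=\|G-\kappa I\|_F^2$, and write $J=J(1)$. The first equation in (1.2) is equivalent to $y^TH(\hat\gamma)y=0$. Define
$$f_1(\gamma)=\frac{\operatorname{tr}\{G(gg^T-\theta^2S)\}}{n},\qquad f_2(\gamma)=\frac{\operatorname{tr}\{H(\gamma)(gg^T-\theta^2S)\}}{J(\gamma)},$$
$$B_n=\sup_\Theta(|f_1|+|f_2|),\qquad N_n=\frac1{\sqrt n}+\frac{\|H(1)\|_F+\|H(1)g\|}{J}.$$
Thus $B_n$ measures misspecification and $N_n$ measures noise.

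**Theorem 1.** *Suppose $J>0$ with probability tending to one.*

*(i) $\mathrm{Err}=O_p(B_n+N_n)$.*

*(ii) Let $\theta^2$ be fixed and $n/J=O_p(1)$. SMILE is consistent at every noise level with $\gamma_0$ interior to $\Theta$ if and only if $f_1(\gamma)\to0$ in probability at every interior $\gamma$.*

*(iii) Under the hypotheses of Wang and Lin's Theorem 1, $B_n+N_n=o_p(1)$. Under those of their Theorem 2, $B_n+N_n=O_p\{(n\Delta_n)^{-1/2}\}$.*

Parts (i) and (ii) place no condition on the extreme eigenvalues. The main task is now to bound $B_n$ without assumptions on $\beta$.

## 3. SMILE with the block-weighted similarity matrix

Partition $X=(X_{(1)},\dots,X_{(M)})$ into blocks of sizes $r_m$, with $p=\sum_mr_m$. After dropping exactly collinear columns within a block, we may take each block covariance $\Sigma_{(m)}$ to be nonsingular. Its condition number is unrestricted. Put $Z_m=X_{(m)}\Sigma_{(m)}^{-1/2}$, and let $P_m$ project onto the column space of $X_{(m)}$. We study
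$$S=\frac np\sum_{m=1}^MP_m.\tag{3.1}$$
This is the matrix in Section 4.2 of Wang and Lin whenever every block has full column rank. Under our assumptions that event has probability tending to one.

**Assumption 1.** The blocks are independent. For every $m$ and every unit vector $u$, a row $z$ of $Z_m$ satisfies $\mathbb E(u^Tz)^6\le K$.

Wang and Lin's design satisfies Assumption 1 when $\Sigma$ is block diagonal. The assumption also allows discrete, skewed genotypes with nonlinear dependence within blocks.

**Theorem 2.** *Suppose Assumption 1 holds, $p\ge n/K$, $p=o(n^2)$ and $r_{\max}=o(n)$. For every $\beta$, SMILE with (3.1) satisfies*
$$\mathrm{Err}=O_p\Big(\frac{\sqrt p}{n}+\frac{r_{\max}}n\Big).$$

When $r_{\max}\lesssim\sqrt p$, this is the minimax rate for known $\Sigma$. When $p/n\to\infty$ we have $\Delta_n\to0$, so the earlier consistency theorem does not apply for any $\beta$.

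## 4. SMILE estimation for large LD blocks

We now let blocks be comparable in size with $n$, so that their sample covariances are inconsistent. Blocks may also be correlated.

**Assumption 2.** The genotypes and noise are Gaussian, $\theta^2+\sigma^2=1$, $r_{\max}\le(1-1/K)n$ and $n/K\le p\le n^2$.

Let $R$ be the covariance of a row of $Z=(Z_1,\dots,Z_M)$, and define
$$\delta=\|R-I\|,\qquad\omega=\frac{r_{\max}-r_{\min}}n,\qquad\bar r=\frac1p\sum_mr_m^2.$$
Independent blocks have $\delta=0$. Let $v_m$ be the covariance of a row of $Z_m$ with the corresponding outcome. Then $\theta_m^2=\|v_m\|^2$ is the variance explained by block $m$ alone.

### 4.1 Bias of the block-weighted estimator

**Theorem 3.** *Under Assumption 2, SMILE with (3.1) has the following properties.*

*(i) For every $\beta$, $\mathrm{Err}=O_p(\sqrt p/n+\delta+\omega)$.*

*(ii) On the event that (1.2) has a root in $\Theta$,*
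$$\hat\theta^2=\sum_m\frac{n-r_m}{n-\bar r}\,\theta_m^2+O_p\Big(\frac{\sqrt p}n+\delta+\frac np\,\omega\Big).\tag{4.1}$$

*(iii) If $\delta=0$, there is a block such that $\mathrm{Err}\ge c\,\omega-O_p(\sqrt p/n)$ whenever $\beta$ is supported on that block.*

Hence, for independent Gaussian blocks and $p=o(n^2)$, **SMILE is consistent for all effects if and only if $\omega\to0$**. The term $r_{\max}/n$ in Theorem 2 cannot be improved in general. For example, suppose one block of size $n/2$ carries the signal, the others are small, and $p/n\to\infty$. Any root then gives $\hat\theta^2=\theta^2/2+o_p(1)$.

Table S2 of Wang and Lin shows an effect of the same sign. When the signal lies in their largest block, in-sample weights give estimates 0.012–0.014 below those from weights computed on a larger sample, in all five settings.

### 4.2 Balanced similarity matrix

The bias arises because $G$ shrinks signals from blocks of different sizes by different factors. We choose weights that equalize these factors, in the spirit of the LD weighting of Speed et al. (2012). For each $\gamma$, let $t=t(\gamma)\in(0,1)$ solve
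$$(1-t)\sum_m\frac{r_m}{n-tr_m}=\frac{\gamma t}{1+\gamma t}.\tag{4.2}$$
The left side decreases to zero and the right side increases from zero, so the solution is unique. Define
$$S_\gamma=n\sum_m\frac{P_m}{n-tr_m}\Big/\sum_m\frac{r_m}{n-tr_m}.\tag{4.3}$$
This is a weighted Gram matrix of trace $n$, and it equals (3.1) for equal blocks. The *balanced estimator* is given by (1.1)–(1.2) with $S_\gamma$ in place of $S$ and with total derivatives in $\gamma$.

**Theorem 4.** *Under Assumption 2, for every $\beta$ and all block sizes, the balanced estimator satisfies*
$$\mathrm{Err}=O_p\Big(\frac{\sqrt p}n+\delta\Big).$$
*Conversely, for any estimator of $\theta^2$ there is a Gaussian model with $\Sigma=I$ and $\theta^2=1-\sigma^2\in[1/2,2/3]$ in which its error exceeds $c\sqrt p/n$ with probability at least $c$.*

The converse is the standard dense lower bound (cf. Verzelen and Gassiat, 2018), placed at an interior heritability. So when $\delta\lesssim\sqrt p/n$, the balanced estimator has the best rate available even with known $\Sigma$.

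## 5. Discussion

For independent blocks, the validity of block-weighted SMILE over all genetic architectures depends on $n$, $p$ and the block sizes, which the analyst knows. The same quantities determine the correction (4.3).

Theorems 3 and 4 are proved only for Gaussian data, and Theorem 2 only for independent blocks. Since $\delta$ is an operator norm, one strongly correlated pair across a block boundary makes it of order one. We have not treated truncated block inverses, covariates or limit distributions.

# Supplementary Material

## A. Proofs of main theorems

Lemmas 1–3 are in Section B, and the quoted results (R1)–(R3) are in Section C. We often use
$$\sup_\Theta|\varphi|\lesssim\int_\Theta(|\varphi|+|\varphi'|).\tag{A.1}$$

### A.1 Proof of Theorem 1

Put $u_i=1/(1+\lambda_i)$ for all $n$ eigenvalues of $S$, with mean $\bar u$. Then
$$J=\sum_i(u_i-\bar u)^2=\frac1{2n}\sum_{i,j}(u_i-u_j)^2.$$
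The eigenvalues of $G$ are $\phi_\gamma(u_i)$, where $\phi_\gamma(u)=u/\{u+\gamma(1-u)\}$. This function is smooth on $\Theta\times[0,1]$, vanishes at $u=0$, and has $u$-derivative of order one. Hence $J(\gamma)\asymp J$. By Taylor's formula, $\kappa-\phi_\gamma(\bar u)$ and its $\gamma$-derivative are $O(J/n)$. The eigenvalues $\mu_i(\gamma)$ of $H(\gamma)$ therefore satisfy
$$|\mu_i|+|\mu_i'|\lesssim u_i(|u_i-\bar u|+J/n)\le|\mu_i(1)|+J/n.\tag{A.2}$$

Given $X$, the variable $2g^TA\varepsilon+\varepsilon^TA\varepsilon-\sigma^2\operatorname{tr}A$ is centered with variance $O(\|Ag\|^2+\|A\|_F^2)$. Apply this to $H$, $G$ and their derivatives. Use (A.1), (A.2), $\|g\|^2=O_p(n)$ and $\operatorname{tr}H=J(\gamma)=-\gamma\operatorname{tr}(HS)$. Uniformly on $\Theta$,
$$y^THy/J(\gamma)=\sigma^2(\gamma-\gamma_0)/\gamma+f_2(\gamma)+O_p(N_n),\tag{A.3}$$
$$q(\gamma)=\sigma^2+\sigma^2(\gamma_0-\gamma)\operatorname{tr}(SG)/n+f_1(\gamma)+O_p(n^{-1/2}).\tag{A.4}$$

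**Part (i).** At a root, (A.3) gives $\hat\gamma-\gamma_0=O_p(B_n+N_n)$. If there is no root, the left side of (A.3) has the same sign at both endpoints. The sum of its last two terms then exceeds a positive constant in modulus at one endpoint, so the same bound holds. Now apply (A.4).

**Part (ii).** Since $H=(1-\kappa)G+\gamma G'$,
$$f_2=\{(1-\kappa)f_1+\gamma f_1'\}\,n/J(\gamma).\tag{A.5}$$
The first two derivatives of $f_1$ are uniformly $O_p(1)$. Pointwise convergence of $f_1$ to zero thus implies uniform convergence of $f_1$ and $f_1'$. So $B_n=o_p(1)$, while $N_n=O_p(n^{-1/2})$. Conversely, consistency gives $\hat\gamma\to\gamma_0$, and (A.4) then gives $f_1(\gamma_0)\to0$.

**Part (iii).** Under (C1), $u_i\asymp r/n$ and $1-u_i\asymp1$ for $i\le r$, and $1-\bar u\asymp r/n$. The pairwise formula for $J$ gives
$$J\asymp(r/n)^3\sum_{i\le r}(r\lambda_i/n-1)^2+r(1-r/n)\asymp r\Delta_n.$$
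Moreover,
$$\|H(1)\|_F^2\lesssim\frac rnJ,\qquad\|H(1)g\|^2\lesssim\frac rn\sum_{i\le r}\xi_i^2(u_i-\bar u)^2.$$
The last sum is $O_p(J)$ under (C3). It is also $O_p(J)$ when $\Delta_n\to\Delta>0$, because $\|\xi\|^2=O_p(r)$. In both cases $N_n=O_p\{(n\Delta_n)^{-1/2}\}$.

Both $nf_1$ and $J(\gamma)f_2$ have the form $\sum_{i\le r}\varphi_i(\gamma)(\xi_i^2-\theta^2)$. For the first, $|\varphi_i|+|\varphi_i'|\lesssim1$. For the second, $|\varphi_i|+|\varphi_i'|\lesssim|u_i-\bar u|+J/n$ by (A.2).

Under (C1)–(C2), Lemma 1(i) of Wang and Lin states that $\sum_{i\le r}\varphi(\lambda_i)(\xi_i^2-\theta^2)=o_p(r)$ for bounded $\varphi$. Taking $\varphi=\lambda/(1+\gamma\lambda)^j$, $j=1,2$, gives $f_1,f_2\to0$ pointwise. The derivative bounds make the convergence uniform.

Under (C3), note that $n^{-1}\sum_i\lambda_i\xi_i^2=\|g\|^2/n$ has mean $\theta^2$ and variance $O(1/n)$. So the common conditional mean of the $\xi_i^2$ is $\theta^2+O_p(n^{-1/2})$, and $\|\Omega\|=O_p(r/n)$. The conditional mean square of $\sum_i\varphi_i(\xi_i^2-\theta^2)$ is thus at most $O_p(r/n)\sum_i\varphi_i^2$, with a factor not depending on $\varphi$. By (A.1), $B_n=O_p\{(n\Delta_n)^{-1/2}\}$. ∎

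### A.2 Proof of Theorem 2

Here and in Section A.3, put
$$\alpha=n/p\le K,\qquad\rho_m=r_m/n,\qquad\rho=\max_m\rho_m.$$
Then $\sum_m\rho_m=1/\alpha$, and $\alpha n\ge1$ for large $n$. For a large constant $C_0$, let
$$\mathcal A=\{a\in\mathbb C:\operatorname{Re}a>\alpha/C_0,\ |a|<C_0\alpha\}.$$
If $G=(I+\sum_ma_mP_m)^{-1}$ with all $a_m\in\mathcal A$, taking the real part of $\langle Gx,x\rangle$ gives
$$\|Gx\|\le\|x\|,\qquad\alpha\sum_m\|P_mGx\|^2\lesssim\|x\|^2.\tag{A.6}$$
This remains true when blocks are deleted.

In this proof all weights equal $a=\alpha\gamma\in\mathcal A$, so $\gamma$ may be complex. Put $c_0=1/(1+\gamma)$ and $\eta=p^{-1/2}+\alpha\rho$. Write $g=\sum_mg_m$, where $g_m=Z_mv_m$, $\|v_m\|=\theta_m$ and $\sum_m\theta_m^2=\theta^2$.

Let $\mathcal E$ be the event that $Z_m^TZ_m\succeq(n/2)I$ for all $m$. By (R1), $\mathbb P(\mathcal E^c)\le2n^2e^{-cn}$. We write $Y=O_1(b)$ if $\mathbb E|Y|1_{\mathcal E}\lesssim b$ uniformly in $a\in\mathcal A$. Steps 1–4 prove
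$$f_1(\gamma)=c_0(\|g\|^2/n-\theta^2)+O_1(\eta).\tag{A.7}$$

**Step 1: preliminary bounds.** Let $S_{\mathcal I}$, $G_{\mathcal I}$ and $g_{-\mathcal I}$ be obtained by deleting a set $\mathcal I$ of at most two blocks. We claim that
$$\mathbb E\|S_{\mathcal I}-I\|_F^2+\mathbb E\|G_{\mathcal I}-c_0I\|_F^2+\mathbb E\|(G_{\mathcal I}-c_0I)g_{-\mathcal I}\|^2\lesssim\alpha n.\tag{A.8}$$
Lemma 3(c) and (R1) give $\|\mathbb EP_k-\rho_kI\|_F\lesssim\rho_k$. Hence $\|\mathbb ES_{\mathcal I}-I\|_F^2\lesssim1+\alpha^2n$. By independence, $\mathbb E\|S_{\mathcal I}-\mathbb ES_{\mathcal I}\|_F^2\le\alpha^2p=\alpha n$.

Since $P_kg_k=g_k$, we have, with sums over $k\notin\mathcal I$,
$$(S_{\mathcal I}-I)g_{-\mathcal I}=(\mathbb ES_{\mathcal I}-I)g_{-\mathcal I}+\alpha\sum_k(I-\mathbb EP_k)g_k+\alpha\sum_k(P_k-\mathbb EP_k)(g_{-\mathcal I}-g_k).$$
For nonrandom $A$, $\mathbb E\|Ag_k\|^2=\theta_k^2\|A\|_F^2$. So the first two terms have mean square $O(\alpha n)$. By Lemma 2 the third has mean square at most $2\theta^2\alpha^2p$. The identity $G_{\mathcal I}-c_0I=-\gamma c_0G_{\mathcal I}(S_{\mathcal I}-I)$ completes the proof of (A.8).

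**Step 2: expansion in one block.** Define
$$w_m=\operatorname{tr}(G_m)/n,\qquad D_m=G_m-w_mI,\qquad s_m=(1+aw_m)^{-1}.$$
These are independent of block $m$. We have $\operatorname{tr}D_m=0$, $\|D_m\|\le2$ and $\mathbb E\|D_m\|_F^2\lesssim\alpha n$. Also $|s_m|\le1$, since $\operatorname{Re}(aw_m)\ge0$.

Let $P_m=UU^T$ with $U^TU=I$, and put $\Gamma=U^TD_mU$. The identity $G=G_m-aG_mP_mG$ gives
$$U^TG=TU^TG_m,\qquad T=(s_m^{-1}I+a\Gamma)^{-1}=I-aU^TGU.$$
In particular $\|T\|\lesssim1$. Expanding the inverse twice,
$$T=s_mI-as_m^2\Gamma+a^2s_m^2\Gamma T\Gamma,\qquad U^TGU=w_ms_mI+s_m^2\Gamma-as_m^2\Gamma T\Gamma.\tag{A.9}$$
The same resolvent identity gives $|w_m-\kappa|\le|a|\rho_m$. Hence $w_ms_m=\psi+O(\alpha\rho)$, where $\psi=\kappa/(1+a\kappa)$.

**Step 3: within-block terms.** Let $W_m=Z_m^TD_mZ_m$. On $\mathcal E$,
$$\|\Gamma\|_F\le2\|W_m\|_F/n,\qquad\|P_mD_mg_m\|^2\le2\|W_mv_m\|^2/n.$$
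Conditioning on the other blocks and applying Lemma 3(a) and (c), we get
$$\operatorname{tr}\Gamma=O_1(r_mp^{-1/2}),\qquad\|\Gamma\|_F^2=O_1(\alpha\rho r_m),$$
$$g_m^TD_mg_m=O_1(n\theta_m^2p^{-1/2}),\qquad\|P_mD_mg_m\|^2=O_1(n\theta_m^2\alpha\rho).$$
Substituting in (A.9) and summing over $m$ gives
$$\frac{\operatorname{tr}(SG)}n=\psi+O_1(\eta),\qquad\sum_mg_m^TGg_m=\psi\sum_m\|g_m\|^2+O_1(n\eta).\tag{A.10}$$

**Step 4: between-block terms.** Put $\chi_m=G_mg_{-m}$, $\ell_m=s_m\chi_m-c_0g_{-m}$ and $W_m^0=Z_m^TZ_m-nI$. On $\mathcal E$,
$$P_m\chi_m=n^{-1}Z_m\{I-(Z_m^TZ_m)^{-1}W_m^0\}Z_m^T\chi_m.$$
Insert this and (A.9) into $g_m^TGg_{-m}=g_m^TUTU^T\chi_m$. We obtain
$$g_m^T(G-c_0I)g_{-m}=g_m^T\ell_m-\frac{as_m^2}n\,v_m^TW_mZ_m^T\chi_m+\mathrm{rem}_m,\tag{A.11}$$
$$|\mathrm{rem}_m|\lesssim\alpha n^{-2}\|W_mv_m\|\big(\|W_mZ_m^T\chi_m\|+\|W_m^0Z_m^T\chi_m\|\big).$$
We show that each term on the right of (A.11) sums to $O_1(n\eta)$. We use
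$$\sum_m\theta_m\sqrt{r_m}\le\theta\sqrt p,\qquad\sum_m\theta_m\rho_m\le\theta\sqrt{\rho/\alpha}.$$

*The remainder.* By Lemma 3(a), (b) and Cauchy–Schwarz, $\mathrm{rem}_m=O_1(\alpha^{3/2}\rho\,\theta_m\sqrt{nr_m})$. The sum is $O_1(n\alpha\rho)$.

*The middle term.* Step 2, applied to block $k$ in $G_m$, gives $|(G_m-G_{mk})_{11}|\lesssim\alpha\|P_kG_{mk}e_1\|^2$. By the Efron–Stein inequality and Lemma 3(a),
$$\operatorname{Var}\{(G_m)_{11}\}\lesssim\alpha^2\sum_k\rho_k^2\le\alpha\rho.$$
The diagonal entries of $G_m$ are identically distributed, so $\mathbb E\|\operatorname{diag}D_m\|^2\lesssim n\alpha\rho$, where $\operatorname{diag}$ denotes the vector of diagonal entries. By Lemma 3(b), the middle term is
$$O_1\big(\alpha\theta_m\sqrt{r_m}+\alpha n\theta_m\rho_m\sqrt{\alpha\rho}\big).$$
The sum is $O_1(\alpha\sqrt p+n\alpha\rho)=O_1(n\eta)$.

*The first term.* The vector $\ell_m$ is independent of block $m$, and $\mathbb E\|\ell_m\|^2\lesssim\alpha n$ by (A.8). Let $\ell_{mk}$ and $s_{mk}$ be the versions with block $k$ also deleted. Then
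$$\ell_m-\ell_{mk}=(s_m-s_{mk})\chi_m+(s_{mk}G_{mk}-c_0I)g_k-as_{mk}G_{mk}P_k\chi_m.$$
For each of these three pieces, the mean squares sum over $k$ to $O(\alpha n)$. For the first, use $|s_m-s_{mk}|\lesssim\alpha^2\rho_k$. For the second, use independence and (A.8). For the third, use (A.6). Lemma 2 now gives
$$\mathbb E\Big|\sum_mg_m^T\ell_m\Big|^2\le\sum_m\theta_m^2\Big\{\mathbb E\|\ell_m\|^2+\sum_{k\ne m}\mathbb E\|\ell_m-\ell_{mk}\|^2\Big\}\lesssim\alpha n=\frac{n^2}p.$$

Combining (A.10) and (A.11),
$$f_1=c_0\Big(\frac{\|g\|^2}n-\theta^2\Big)+(\psi-c_0)\Big(\frac1n\sum_m\|g_m\|^2-\theta^2\Big)+O_1(\eta).$$
The two factors of the middle term have mean squares $O(\alpha)$ and $O(1/n)$. This proves (A.7).

**Step 5: conclusion.** Take $\gamma$ real and work on $\mathcal E$, where $\operatorname{tr}S=n$. Uniformly in $\gamma$,
$$0\le\kappa-c_0=\gamma^2c_0^2\operatorname{tr}\{G(S-I)^2\}/n=O_p(\alpha).$$
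At $\gamma=1$, (A.10) reads $1-\kappa=\kappa/(1+\alpha\kappa)+o_p(\alpha)$. Since $\kappa\ge1/2$, it follows that $2\kappa-1\ge c\alpha$ with probability tending to one. Moreover,
$$n(2\kappa-1)=-\operatorname{tr}\{(S-I)(G-\kappa I)\}\le\|S-I\|_F\sqrt J.$$
Hence $1/J=O_p\{1/(\alpha n)\}$. We have $\|H(1)\|_F\le\sqrt J$, and $\|H(1)g\|=O_p(\sqrt{\alpha n})$ by (A.8). Thus $N_n=O_p(\sqrt p/n)$.

By Lemma 1, the remainder in (A.7) and its derivative are $O_p(\eta)$ uniformly on $\Theta$. So (A.5) gives
$$f_2=\frac n{J(\gamma)}\Big\{c_0(c_0-\kappa)\Big(\frac{\|g\|^2}n-\theta^2\Big)+O_p(\eta)\Big\}=O_p(n^{-1/2}+\eta/\alpha).$$
Therefore $B_n=O_p(\sqrt p/n+\rho)$, and Theorem 1(i) applies. ∎

### A.3 Proofs of Theorems 3 and 4

Both estimators use $G=(I+\sum_ma_mP_m)^{-1}$, with weights $a_m(\gamma)$ satisfying $\sum_ma_m\rho_m=\gamma$. A bar denotes an average with weights $r_m/p$.

Let $v=(v_1,\dots,v_M)$. With $\tilde\beta$ the coefficient vector of $Z$, we have $v=R\tilde\beta$ and $\theta^2=\tilde\beta^TR\tilde\beta$. Hence $|\sum_m\theta_m^2-\theta^2|\le\delta\theta^2$. The estimators are $O_p(1)$, so the upper bounds are trivial if $\delta$ exceeds a small constant. We may thus assume $\delta\le1/2$ and $\|v\|<1$.

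**Step 1: deterministic equations.** Consider the system
$$k-b_m=a_mb_m(k-\rho_mb_m),\qquad k+\sum_ma_m\rho_mb_m=1.\tag{A.12}$$
These are the subordination equations of free convolution, as used by Bao et al. (2022), in other variables. For each choice of weights we give a solution $k^*=1/(1+\gamma\bar t)$, $b_m^*=k^*t_m$, with
$$0<t_m<1,\quad1-t_m\lesssim\alpha,\quad-t_m'\asymp\alpha,\quad\sum_ma_m'\rho_mt_m=\bar t.\tag{A.13}$$
Any such solution has $a_mb_m^*=(1-t_m)/(1-\rho_mt_m)\le1$.

*Balanced weights.* Take $t_m=t$, and let $\varphi(t)$ be the left side of (4.2). Then
$$a_m=\frac{\gamma(1-\rho_mt)^{-1}}{\sum_j\rho_j(1-\rho_jt)^{-1}}=\frac{(1-t)(1+\gamma t)}{t(1-\rho_mt)},$$
which verifies (A.12). We have $\varphi\asymp(1-t)/\alpha$, $-\varphi'\asymp1/\alpha$ and $|\varphi''|\lesssim1/\alpha$. So $t\asymp1$ and $1-t\asymp\alpha$. Implicit differentiation gives $-t'\asymp\alpha$ and $|t''|\lesssim\alpha$. This proves (A.13), and also $a_m\asymp\alpha$ and $|a_m'|+|a_m''|\lesssim\alpha$.

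*Original weights.* Here $a_m=\alpha\gamma$. For $0\le u\le1-1/K$ and bounded $x\ge0$, put
$$\tau(u,x)=\frac2{1+x+\mathcal D},\qquad\mathcal D=\{(1+x)^2-4ux\}^{1/2}\asymp1.$$
This function is smooth and solves $1-\tau=x\tau(1-u\tau)$. Its derivatives satisfy
$$\partial_x\tau=-\tau(1-u\tau)/\mathcal D,\qquad\partial_u\tau=x\tau^2/\mathcal D,\qquad\partial_u\partial_x\tau=1+O(x).$$
The product $x\tau=(1-\tau)/(1-u\tau)$ increases in $x$. So with $t_m=\tau(\rho_m,x)$, the equation $x/\gamma+x\bar t=\alpha$ has a unique solution $x(\gamma)$, and $x\asymp x'\asymp\alpha$. Since $x=\alpha\gamma k^*$, (A.12) and (A.13) hold. The derivative formulas, with $\partial_x\tau(u,0)=u-1$, also give
$$t_m-\bar t=O(\alpha\omega),\qquad\frac{t_m'}{\bar t'}=\frac{n-r_m}{n-\bar r}+O(\alpha\omega).\tag{A.14}$$

Either a largest or a smallest block $m$ has $|r_m-\bar r|\ge n\omega/2$. For this block all differences $\rho_m-\rho_j$ have one sign, so $|t_m-\bar t|\gtrsim\alpha\omega$. By (A.14), $|t_m'/\bar t'-1|\ge\omega/2-C\alpha\omega$. Together these give
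$$|t_m-\bar t|+|t_m'/\bar t'-1|\gtrsim\omega\quad\text{on }\Theta.\tag{A.15}$$

**Step 2: concentration.** For $0\le s\le1$, let $\mathbb E_s$ refer to i.i.d. centered Gaussian rows $(z_i,y_i)$ with
$$\operatorname{Cov}(z_i)=I+s(R-I),\qquad\operatorname{Cov}(z_i,y_i)=v,\qquad\operatorname{Var}(y_i)=1.$$
The data correspond to $s=1$. For every $s$, the joint covariance has norm at most 3, each $Z_m$ is standard Gaussian, and $y-Z_mv_m$ is independent of $Z_m$. By (R2) and a union bound, $\Lambda=\max_mn/\lambda_{\min}(Z_m^TZ_m)$ has bounded moments of each fixed order for large $n$.

Let $a\in\mathcal A^M$ and $\partial_{ij}=\partial/\partial Z_{ij}$. For a column $j$ in block $m$, let $h_j$ be the corresponding column of $Z_m(Z_m^TZ_m)^{-1}$. Then
$$\partial_{ij}P_m=(I-P_m)e_ih_j^T+h_je_i^T(I-P_m),\qquad\sum_{j\in m}h_jh_j^T\preceq\frac\Lambda nP_m.$$
Put $A_{ij}=a_m\partial_{ij}P_m$. For any vector $x$ and symmetric matrix $Y$, it follows that
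$$\sum_{i,j}\|A_{ij}x\|^2\lesssim\Lambda\alpha^2\sum_m(\|P_mx\|^2+\rho_m\|x\|^2),\qquad\sum_{i,j}\|A_{ij}\|_F^2\lesssim\Lambda\alpha n,\tag{A.16}$$
$$\sum_i\sum_{j\in m}|\operatorname{tr}(Y\partial_{ij}P_m)|^2\le\frac{4\Lambda}n\|P_mY\|_F^2.\tag{A.17}$$
The Gaussian formulas (R3) apply to the functions below. To see this, add a ridge term to each $Z_m^TZ_m$ and let it vanish. The first two derivatives stay dominated by polynomials in $\Lambda$ and $\|y\|$.

Let $F=\sum_ma_m(P_m-\rho_mI)$. By symmetry, both $F$ and $Fy$ have mean zero. The Poincaré inequality and (A.16) give $\mathbb E_s\|F\|_F^2\lesssim\alpha n$. Splitting off $Z_mv_m$ shows that $\|P_my\|^2$ has $L^2$ norm $O(r_m+n\theta_m^2)$. A second application therefore gives
$$\mathbb E_s\|Fy\|^2\lesssim\mathbb E_s\|F\|_F^2+\mathbb E_s\sum_{i,j}\|A_{ij}y\|^2\lesssim\alpha n.$$

Put $c_0=(1+\sum_ma_m\rho_m)^{-1}$ and $\tilde q=q-c_0\|y\|^2/n$. The gradient of $\tilde q$ in $y$ is $-2c_0GFy/n$. By (A.17) with $Y=Gyy^TG$, and (A.6), its squared gradient in $Z$ is $O(\Lambda\alpha\|y\|^4/n^3)$. Also $|\partial_{ij}d|^2\le2\|A_{ij}\|_F^2/n^2$, since $A_{ij}$ has rank at most two. Hence
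$$\operatorname{Var}_s\tilde q+\operatorname{Var}_sd\lesssim\alpha/n=1/p.\tag{A.18}$$

Let $\hat b_m=\operatorname{tr}(P_mG)/r_m$. Then
$$r_m\partial_{ij}\hat b_m=\operatorname{tr}(G\partial_{ij}P_m)-\operatorname{tr}(GP_mGA_{ij}).$$
By (A.17) and (A.6), the squares sum to $O(\Lambda r_m/n)$. So $\operatorname{Var}_s\hat b_m\lesssim1/n$. Since $\kappa=1-\sum_ma_m\rho_m\hat b_m$, also $\operatorname{Var}_s\kappa\lesssim1/n$.

**Step 3: correlation between blocks.** The diagonal blocks of $R-I$ vanish. For columns $j,l$ in different blocks,
$$\partial_{ij}\partial_{il}q=\frac2n(A_{ij}Gy)^TG(A_{il}Gy),\qquad\partial_{ij}\partial_{il}d=-\frac1n\operatorname{tr}(GA_{ij}GA_{il}).$$
Gaussian interpolation, $\|G\|\le1$, (A.16) and (A.6) give
$$|\partial_s\mathbb E_sq|+|\partial_s\mathbb E_sd|\le\frac\delta n\,\mathbb E_s\sum_{i,j}\big(\|A_{ij}Gy\|^2+\|A_{ij}\|_F^2\big)\lesssim\alpha\delta.\tag{A.19}$$

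**Step 4: means for independent blocks.** At $s=0$ the $P_m$ are independent uniform random projections, and $y-\sum_mZ_mv_m$ is independent of $Z$. Put $k=\mathbb E_0\kappa$ and $b_m=\mathbb E_0\hat b_m$. By rotation invariance, $Z_m^TZ_m$ is independent of $P_m$. Given $P_m$, the vector $Z_mv_m$ is therefore centered with covariance $\theta_m^2P_m/\rho_m$. Thus
$$\mathbb E_0q=\Big(1-\sum_m\theta_m^2\Big)k+\sum_m\theta_m^2b_m,\qquad(\mathbb E_0d)'=\sum_ma_m'\rho_mb_m.\tag{A.20}$$

We now use an invariance argument of the type in Pastur and Vasilchuk (2000). Generate $P_m$ from the first $r_m$ vectors of a uniform orthonormal basis. Take a basis vector $u$ in its range and a basis vector $w$ outside it. Rotating this pair leaves the law of $P_m$ unchanged. So the second derivative of $d$ in the angle has mean zero, which says
$$\mathbb E_0\big[w^TGw-u^TGu-a_m(u^TGu)(w^TGw)-a_m(u^TGw)^2\big]=0.$$
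Average over all such pairs and multiply by $1-\rho_m$. The last term contributes at most $|a_m|/n$, so
$$\mathbb E_0\{\kappa-\hat b_m-a_m\hat b_m(\kappa-\rho_m\hat b_m)\}=O(\alpha/n).$$
By the variance bounds of Step 2,
$$\nu_m:=k-b_m-a_mb_m(k-\rho_mb_m)=O(1/p)$$
uniformly on $\mathcal A^M$. By Lemma 1, $|\nu_m|+|\nu_m'|\lesssim1/p$ along either path of weights. The second equation of (A.12) holds exactly.

For real weights, subtracting the equations for $(k^*,b_m^*)$ gives
$$b_m-b_m^*=\frac{(1-a_mb_m^*)(k-k^*)-\nu_m}{L_m},\qquad L_m=1-a_m\rho_mb_m^*+a_m(k-\rho_mb_m).$$
Here $L_m\ge1/K$, because $a_mb_m^*\le1$ and $k-\rho_mb_m=\mathbb E_0\operatorname{tr}\{(I-P_m)G\}/n\ge0$. Consequently
$$(k-k^*)\Big\{1+\sum_m\frac{a_m\rho_m(1-a_mb_m^*)}{L_m}\Big\}=\sum_m\frac{a_m\rho_m\nu_m}{L_m}.$$
The factor in braces is at least one. It and the $L_m$ have bounded derivatives in $\gamma$, by (A.13) and Lemma 1 applied to $k$ and $b_m$. Hence $k-k^*$, $b_m-b_m^*$ and their derivatives are $O(1/p)$.

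**Step 5: the estimating equation.** Now put $\eta=p^{-1/2}+\alpha\delta$ and $\zeta=\|y\|^2/n-1$. Combining (A.18)–(A.20), Step 4 and Lemma 1, we have uniformly on $\Theta$
$$q=\frac{1-\sum_m\theta_m^2(1-t_m)}{1+\gamma\bar t}+\frac\zeta{1+\gamma}+O_p(\eta),\qquad d'=\frac{\bar t}{1+\gamma\bar t}+O_p(\eta).$$
The first relation may be differentiated once, with the same error.

Let $Q=(1+\gamma\bar t)q$. By (A.13), the derivative of $(1+\gamma\bar t)/(1+\gamma)$ is $O(\alpha)$. Since $\alpha\zeta=O_p(p^{-1/2})$, we get $Q'=\sum_m\theta_m^2t_m'+O_p(\eta)$. On the other hand,
$$Q'-\gamma\bar t'q=(1+\gamma\bar t)(q'+qd')+O_p(\eta).$$
Divide by $\bar t'$, which has exact order $\alpha$. With $\epsilon_n=\sqrt p/n+\delta$,
$$\frac{1+\gamma\bar t}{\bar t'}(q'+qd')=\sum_m\theta_m^2\frac{t_m'}{\bar t'}-\gamma q+O_p(\epsilon_n),\tag{A.21}$$
$$(1+\gamma\bar t)q=\sigma^2+\sum_m\theta_m^2t_m+O_p(\epsilon_n).\tag{A.22}$$

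For balanced weights, $t_m=\bar t=t$. The right side of (A.21) is then
$$\sigma^2(\gamma_0-\gamma)/(1+\gamma t)+O_p(\epsilon_n).$$
The argument for Theorem 1(i) gives $\hat\gamma-\gamma_0=O_p(\epsilon_n)$, and (A.22) gives the upper bound of Theorem 4.

For the original weights, (A.14) adds $O(\omega)$ to the same computation, which proves Theorem 3(i). Evaluating (A.21) at a root and using (A.14) proves (ii).

For (iii), put all the signal in the block of (A.15). At a root, (A.21) and (A.22) become
$$\hat\theta^2-\theta^2=\theta^2(t_m'/\bar t'-1)+O_p(\epsilon_n),$$
$$\hat\sigma^2-\sigma^2+\bar t(\hat\theta^2-\theta^2)=\theta^2(t_m-\bar t)+O_p(\epsilon_n).$$
The claim follows from (A.15). If there is no root, $\hat\gamma$ is an endpoint and $\mathrm{Err}\ge c\ge c\omega$.

**Step 6: the minimax lower bound.** Let $x=(x_0,z)\sim N(0,I_p)$ and $y=(x_0+y^\circ)/\sqrt2$. Here $(z,y^\circ)$ is centered Gaussian and independent of $x_0$, with $\operatorname{Var}y^\circ=1$ and $\operatorname{Cov}(z,y^\circ)=b$. Then $\theta^2=(1+\|b\|^2)/2$.

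Let $\mathbb P_0$ be the law of the sample when $b=0$. Let $\mathbb P_1$ be the mixture over $b$ uniform on $\{\pm h/\sqrt{p-1}\}^{p-1}$, where $h^2=\min(\sqrt{p-1}/n,1/3)$. A Gaussian integral gives, for independent draws $b$ and $\tilde b$,
$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathbb E(1-b^T\tilde b)^{-n}\le\mathbb Ee^{2n|b^T\tilde b|}\le2e^{2n^2h^4/(p-1)}\le2e^2.$$
So $\mathbb P_1(A)^2\le2e^2\mathbb P_0(A)$ for every event $A$. Every test thus has an error probability at least $c$, while the two values of $\theta^2$ differ by $h^2/2\asymp\sqrt p/n$. ∎

## B. Auxiliary lemmas

**Lemma 1.** *Let $\Phi$ be a random holomorphic function on $\mathcal A^M$, $M\ge1$, with $\sup_a\mathbb E|\Phi(a)|\le b$. Let $a(\gamma)$ be a real path with $2\alpha/C_0\le a_m\le C_0\alpha/2$ and $|a_m'|+|a_m''|\lesssim\alpha$. Then*
$$\mathbb E\sup_\Theta\{|\Phi\circ a|+|(\Phi\circ a)'|\}\lesssim b.$$

*Proof.* For each $\gamma$, the function $z\mapsto\Phi(a+za'+z^2a''/2)$ is holomorphic on a disc of fixed radius. By Cauchy's formula, $\Phi\circ a$ and its first two derivatives have $L^1$ norm $O(b)$. Apply (A.1). ∎

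The next lemma is a discrete form of the usual variance bound for a Skorokhod integral. Let $\mathbb E^{(m)}$ denote integration over block $m$.

**Lemma 2.** *Let $\zeta_m$ be square-integrable vector functions of independent blocks, with $\mathbb E^{(m)}\zeta_m=0$. If $\zeta_{mk}$ does not depend on block $k$, then*
$$\mathbb E\Big\|\sum_m\zeta_m\Big\|^2\le\sum_m\mathbb E\|\zeta_m\|^2+\sum_{m\ne k}\mathbb E\|\zeta_m-\zeta_{mk}\|^2.$$

*Proof.* For $m\ne k$, the centering gives
$$\mathbb E\langle\zeta_m,\zeta_k\rangle=\mathbb E\langle\zeta_m-\mathbb E^{(k)}\zeta_m,\ \zeta_k-\mathbb E^{(m)}\zeta_k\rangle.$$
Use $2|\langle x,x'\rangle|\le\|x\|^2+\|x'\|^2$ and the fact that $\mathbb E^{(k)}$ is an orthogonal projection in $L^2$. ∎

**Lemma 3.** *Let $Z\in\mathbb R^{n\times r}$ be one whitened block in Theorem 2, with projection $P$. Let $D$ be complex symmetric with $\|D\|\le2$, let $x\in\mathbb C^n$, and let $u,w$ be real unit vectors, all nonrandom. Put $W=Z^TDZ-(\operatorname{tr}D)I$.*

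*(a) $\mathbb E|u^TWw|^2\lesssim\|D\|_F^2$ and $\mathbb E\|Px\|^4\lesssim(r/n)^2\|x\|^4$.*

*(b) $\mathbb E|u^TWZ^Tx|\lesssim(\sqrt{rn}+r\|\operatorname{diag}D\|)\|x\|$ and $\mathbb E\|WZ^Tx\|^2\lesssim r^2n\|x\|^2$.*

*(c) If $\operatorname{tr}D=0$, then $\mathbb E|\operatorname{tr}(PD)|^2\lesssim(r/n)^2\|D\|_F^2$.*

*Proof.* (a) The first bound is the variance of a bilinear form in independent rows with four moments. For the second, (R1) gives $\|Px\|^2\le2\|Z^Tx\|^2/n$ outside an event of probability $2e^{-cn}$. Each coordinate of $Z^Tx$ has fourth moment $O(\|x\|^4)$.

(b) Write
$$u^TWZ^Tx=\sum_{i,j,k}D_{ij}x_k\,u^T(z_iz_j^T-1_{i=j}I)z_k,$$
and split the sum by which indices coincide. Call a term degenerate if it is centered in each row it involves. Degenerate terms with different index sets are orthogonal. Taking $\|x\|=1$, the five parts have the following variances.

- *Distinct indices.* The terms are degenerate, and the variance is $O(r\|D\|_F^2)$.
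- *$i=j\ne k$.* The kernel $u^T(z_iz_i^T-I)z_k$ is degenerate with mean square $O(r)$. The variance is $O(rn)$.
- *$i=k\ne j$.* The kernel is $u^T(z_iz_i^T-I)z_j+u^Tz_j$. The degenerate part contributes $O(r)$. The linear part contributes $O(1)$, because the off-diagonal part of $D$ has norm at most 4.
- *$j=k\ne i$.* The kernel is $(u^Tz_i)(\|z_j\|^2-r)+r\,u^Tz_i$. In the same way, each part contributes $O(r^2)$.
- *$i=j=k$.* The terms $D_{ii}x_i(u^Tz_i)(\|z_i\|^2-1)$ are independent. By the sixth-moment bound, the variance is $O(r^2)$.

So $\operatorname{Var}(u^TWZ^Tx)\lesssim rn$. Only the last part has a nonzero mean, and
$$\mathbb EWZ^Tx=\mathbb E(\|z\|^2z)\sum_iD_{ii}x_i.$$
This vector has norm $O(r\|\operatorname{diag}D\|)$. The first bound follows, and the second follows by summing over an orthonormal basis of vectors $u$.

(c) The law of $P$ is invariant under permutations of the individuals. As $\operatorname{tr}D=0$, part (a) gives
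$$\mathbb E\Big|\sum_iD_{ii}P_{ii}\Big|^2=(\mathbb EP_{11}^2-\mathbb EP_{11}P_{22})\|\operatorname{diag}D\|^2\lesssim(r/n)^2\|D\|_F^2.$$
Put $m_2=\mathbb EP_{12}^2$, $m_1=\mathbb EP_{12}P_{13}$ and $m_0=\mathbb EP_{12}P_{34}$. From $\|P\|_F^2\le r$ we get $m_2\lesssim r/n^2$. Part (a) with $x=(1,\dots,1)^T$ gives
$$\mathbb E\sum_i\Big(\sum_{j\ne i}P_{ij}\Big)^2\lesssim r,\qquad\mathbb E\Big(\sum_{i\ne j}P_{ij}\Big)^2\lesssim r^2.$$
Expanding the squares yields $|m_1|\lesssim r/n^3$ and then $|m_0|\lesssim r^2/n^4$. The second-moment matrix of $(P_{ij})_{i<j}$ therefore has absolute row sums $O(m_2+n|m_1|+n^2|m_0|)=O(r^2/n^2)$. This bounds the off-diagonal part of $\operatorname{tr}(PD)$. ∎

## C. Preliminary random matrix results

**(R1)** (Oliveira, 2013, Theorem 3.1.) Let $Z\in\mathbb R^{n\times r}$ have i.i.d. rows with $\mathbb Ezz^T=I$ and $\mathbb E(u^Tz)^4\le h^2$ for unit $u$, where $h>1$. With probability at least $1-2e^{-t}$,
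$$\lambda_{\min}(Z^TZ)/n\ge1-7h\sqrt{(r+2t)/n}.$$

**(R2)** (Halko, Martinsson and Tropp, 2011, Proposition A.3.) If $Z\in\mathbb R^{n\times r}$ is standard Gaussian and $2\le r\le n$, then
$$\mathbb P\{\lambda_{\min}(Z^TZ)^{-1/2}\ge t\}\le\Big\{\frac{e\sqrt n}{(n-r+1)t}\Big\}^{n-r+1}.$$
A block with $r=1$ is handled by appending an independent column.

**(R3)** Let $V\sim N(0,C)$, and let $\Phi$ be smooth with derivatives of polynomial growth. The Poincaré inequality states that $\operatorname{Var}\Phi(V)\le\|C\|\,\mathbb E\|\nabla\Phi(V)\|^2$. If $C=C_s$ is affine in $s$, the interpolation formula states that $\partial_s\mathbb E\Phi(V)=\frac12\mathbb E\operatorname{tr}\{(\partial_sC_s)\nabla^2\Phi(V)\}$.
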